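# A Robust ACS Theorem at the Optimal Noise Order for Restricted Isometries

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Write $S_{p,k}$ for the vectors in $\mathbb R^p$ with at most $k$ nonzero entries, and $\|\cdot\|$ for the Euclidean and spectral norms. We use two definitions of Hillar and Rhea [8].

**Definition 1.** *A matrix $A\in\mathbb R^{m\times p}$ has $(2k,\delta)$-lower-RIP if $\|Ax\|\ge\sqrt{1-\delta}\,\|x\|$ for every $2k$-sparse $x$.*

**Definition 2.** *The restricted norm of $M\in\mathbb R^{m\times p}$ is $\|M\|_{\rm restricted}:=\max\{\|Ma\|:a\in S_{p,k},\ \|a\|=1\}$.*

Suppose that $A$ has $(2k,\delta)$-lower-RIP, and that $B\in\mathbb R^{m\times p}$ and $f:S_{p,k}\to S_{p,k}$ satisfy the *almost recovery condition*

$$\|Aa-Bf(a)\|\le\varepsilon\qquad\text{whenever } a\in S_{p,k},\ \|a\|\le1. \tag{1}$$

The robust ACS conjecture [8] asserts that for some permutation matrix $P$ and diagonal matrix $D$, these vectors $a$ all satisfy

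$$\|f(a)-PDa\|\le\frac{2\varepsilon}{\sqrt{1-\delta}}. \tag{2}$$

The main theorem of [8] treats $k=1$. It gives $\|A-BPD\|_{\rm restricted}\le\varepsilon$ when $\varepsilon<\sqrt{(1-\delta)/2}$.

Section 6 shows that the conjecture needs three corrections. The error must be measured in the coordinates of $A$, the noise must be $O(1/\sqrt k)$, and the constant $2$ must be increased. We prove the corrected statement for every $k$, with a noise threshold that also involves an upper bound on $A$.

**Theorem 1.** *For every $\kappa\ge1$ there is $c(\kappa)>0$ with the following property. Suppose that $k\ge1$ and $p\ge2k$, that $A\in\mathbb R^{m\times p}$ has $(2k,\delta)$-lower-RIP with $\delta\in(0,1)$, and that $\|A\|_{\rm restricted}\le\kappa\sqrt{1-\delta}$. Suppose that $B\in\mathbb R^{m\times p}$ and $f:S_{p,k}\to S_{p,k}$ satisfy (1) with*

$$0<\varepsilon\le c(\kappa)\sqrt{\frac{1-\delta}{k}}.$$

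*Then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ such that*

$$\|A-BPD\|_{\rm restricted}\le7\kappa\varepsilon \tag{3}$$

*and, for all $a\in S_{p,k}$ with $\|a\|\le1$,*

$$\|D^{-1}P^Tf(a)-a\|\le\frac{8\varepsilon}{\sqrt{1-\delta}}. \tag{4}$$

*If $A$ and $B$ have unit columns, then also $\|J-D\|\le7\kappa\varepsilon$ for a diagonal matrix $J$ with diagonal entries $\pm1$.*

Nothing else is assumed about $B$ or $f$. In particular, $B$ may be arbitrarily ill-conditioned, and $f$ may be discontinuous and unbounded. If $A$ has the usual two-sided $(2k,\delta)$-RIP, we can take $\kappa=\sqrt{(1+\delta)/(1-\delta)}$. The threshold is then $1/\sqrt k$ times a constant depending only on $\delta$, whatever $m$ and $p$ are. This order is optimal, since recovery can fail at $\varepsilon=1/\sqrt{k+1}$ even when $A$ and $B$ are orthogonal. Our $c(\kappa)$ is very small, and we do not know whether it has to depend on $\kappa$.

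Uniqueness without noise is proved in [1, 9]. The closest earlier result is that of Garfinkle and Hillar [7], who prove stability for all $k$ and arbitrary $B$. Their theorem needs only finitely many samples and allows fewer supports and extra columns, which we do not consider. However, it applies the pigeonhole principle to more than $(k-1)\binom pk$ codes on each support. For $k\ge2$ and codes in the unit ball, this makes their constant $C_1$ at least $\binom pk/\pi$: modulo any $k-2$ of the codes, two of the others span lines at an angle of at most $\pi/\binom pk$. Their column error is $C_1\varepsilon$, and their threshold is proportional to $1/C_1$.

More recently, Nelson, Karaletsos and Locatello [11] proved near-identifiability when both dictionaries satisfy a form of RIP. Peng, Kleinberg and Garg [13] obtained mean-square recovery results whose constants, for fixed sparsity, do not depend on the dictionary sizes. They too require lower-RIP of the learned dictionary.

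Our proof replaces the pigeonhole principle by an exact count. Theorem 2 says that no subspace of dimension $n$, slightly larger than $k$, is close to more sparse signals than a span of $n$ columns of $A$. It is a noisy relative of the problem of counting constant-weight vectors in a subspace [2]. Summing it over all sets of $n$ columns of $B$, as in the cell sampling method [12], shows that almost every test signal has only one approximate support in $B$. The coloring idea of [8, §4] then applies without any RIP for $B$.

## 2. Flat Vectors

For $Y\subseteq[p]$, let $\mathbb R^Y$ be the space of vectors supported in $Y$. We write $x|_Y$ for the projection of a vector to $\mathbb R^Y$, and $M_Y$ for the restriction of a matrix to $\mathbb R^Y$. The orthogonal projection onto a subspace $W$ is $\pi_W$, and $\|\cdot\|_F$ is the Frobenius norm.

Call a vector *flat* if all its nonzero entries have absolute value in $[1,2]$. Let $\xi_Y$ be the random flat vector whose entries on $Y$ are independent and uniform on $[-2,-1]\cup[1,2]$, and whose other entries vanish.

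The first lemma uses the passage to a spread subfamily familiar from work on sunflowers [3].

**Lemma 1** (Few Supports). *For every $\beta\ge1$ there is $K=K(\beta)\ge1$ such that the following holds. Suppose that $1\le r\le t$ are integers, that $\|x\|\le\|Ax\|\le\beta\|x\|$ for all $2t$-sparse $x$, and that $W$ is a subspace with $\dim W+r\le32t$. Then at most $K^r2^{\dim W}$ sets of size $r$ are the support of a flat vector $x$ with $\operatorname{dist}(Ax,W)\le1/8$.*

*Proof.* Let $\mathcal F$ be the family of these sets, and fix such a vector $x_Y$ for each $Y\in\mathcal F$. Put

$$h=\dim W+r,\qquad \lambda=\big(5e^4(33\beta)^{64}\big)^2,\qquad w(s)=(\lambda h)^s/s!.$$

Since $w(r)\le(2\lambda)^re^{h/2}\le(4\lambda)^r2^{\dim W}$, it suffices to prove $|\mathcal F|\le w(r)$. Suppose otherwise.

Let $\mathcal F_Z=\{Y\in\mathcal F:Y\supseteq Z\}$. Choose $Z$ of largest size at most $r$ with $|\mathcal F_Z|>w(r-|Z|)$. Then $s:=r-|Z|\ge1$. Pick $Y\in\mathcal F_Z$ uniformly, and let $y$ be $x_Y|_{Y\setminus Z}$ times an independent random sign. By maximality of $Z$, every set $H$ satisfies

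$$\mathbb P(H\subseteq\operatorname{supp}y)\le\Big(\frac{s}{\lambda h}\Big)^{|H|}. \tag{5}$$

Indeed, if $H$ avoids $Z$ and $1\le|H|\le s$, the probability is at most $w(s-|H|)/w(s)$, and the other cases are trivial. Also $\|Ay\|^2\le4\beta^2s$ and $\operatorname{dist}(Ay,W')\le1/8$, where $W'=W+A\mathbb R^Z$ has dimension at most $h$.

Let $\ell=\lfloor\min(t,h)/s\rfloor$ and $N=\ell s$, so that $h/64\le N\le\min(t,h)$. Take independent copies $y_1,\dots,y_{2\ell}$ of $y$. Let $z$ be the sum of the first $\ell$ and $z'$ the sum of the others. We estimate the probability that $\|z-z'\|^2\le N$ in two ways.

Because of the random signs, $\mathbb E\|Az\|^2\le4\beta^2N$ and $\mathbb E\operatorname{dist}(Az,W')^2\le N/64$. So with probability at least $1/2$,

$$\|Az\|\le4\beta\sqrt N\quad\text{and}\quad\operatorname{dist}(Az,W')\le\sqrt N/4.$$

Partition the ball of radius $4\beta\sqrt N$ in $W'$ into at most $(33\beta)^h$ cells of diameter at most $\sqrt N/2$. By Cauchy–Schwarz, with probability at least $\frac14(33\beta)^{-h}$, both $z$ and $z'$ obey the displayed bounds and $\pi_{W'}Az,\pi_{W'}Az'$ lie in the same cell. In that event $\|z-z'\|\le\|A(z-z')\|\le\sqrt N$, because $z-z'$ is $2t$-sparse.

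For the upper bound, let $G_i$ be the union of the supports of $y_1,\dots,y_{i-1}$. Put $X_i=|G_i\cap\operatorname{supp}y_i|$ and $X=\sum_iX_i$. Since $|G_i|\le2h$, inequality (5) gives

$$\mathbb E\big[\lambda^{X_i}\mid y_1,\dots,y_{i-1}\big]\le\sum_{H\subseteq G_i}(\lambda-1)^{|H|}\Big(\frac s{\lambda h}\Big)^{|H|}\le e^{2s}.$$

Hence $\mathbb E\lambda^X\le e^{4N}$. At least $2N-2X$ coordinates belong to exactly one of the $2\ell$ supports, so $\|z-z'\|^2\ge2N-2X$. Therefore

$$\tfrac14(33\beta)^{-h}\le\mathbb P(X\ge N/2)\le(e^4/\sqrt\lambda)^N=5^{-N}(33\beta)^{-64N}.$$

This is impossible, as $h\le64N$. ∎

We also need a theorem of Rudelson and Vershynin [15, Theorem 1.1]. If a random vector has independent coordinates with densities at most $1$, then its orthogonal projection to any $q$-dimensional subspace has density at most $C^q$, where $C$ is an absolute constant.

**Lemma 2** (Small Balls). *For $\sigma,\rho\in(0,1)$ there is $s(\sigma,\rho)>0$ such that the following holds. Suppose that $\ell\ge1$, and that a linear map $M$ on $\mathbb R^Y$ has rank at most $\ell$, $\|M\|\le1$ and $\|M\|_F^2\ge2\sigma^2\ell$. Then for every $v$,*

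$$\mathbb P\big(\|M\xi_Y+v\|\le s(\sigma,\rho)\sqrt\ell\,\big)\le\rho^\ell.$$

*Proof.* Let $q$ be the number of singular values that are at least $\sigma$. Then $2\sigma^2\ell\le q+\sigma^2\ell$, so $q\ge\sigma^2\ell$. The event $\|M\xi_Y+v\|\le s\sqrt\ell$ confines the projection of $\xi_Y$ onto the corresponding $q$ right singular vectors to a fixed ball of radius $s\sqrt\ell/\sigma\le s\sqrt q/\sigma^2$. That ball has volume at most $(5s/\sigma^2)^q$, so the probability is at most $(5Cs/\sigma^2)^q$. Choose $s$ with $5Cs/\sigma^2=\rho^{1/\sigma^2}$. ∎

## 3. Counting Near a Subspace

**Theorem 2.** *For every $\beta\ge1$ and $\gamma\in(0,1/16]$ there is $\eta>0$ with the following property. Let $k\ge1$ and $n=k+\lfloor\gamma k\rfloor$. Suppose that $\|x\|\le\|Ax\|\le\beta\|x\|$ for all $(n+k)$-sparse $x$. Then every subspace $W$ of dimension at most $n$ satisfies*

$$\Phi(W):=\sum_{|S|=k}\mathbb P\big(\operatorname{dist}(A\xi_S,W)\le\eta\big)\le\binom nk.$$

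A span of $n$ columns of $A$ attains this bound. We will need the inequality exactly as stated, with no constant factor lost.

*Proof.* Put $\Gamma=1+1/\gamma$, and take $K=K(2\beta)$ from Lemma 1. Choose $\theta\in(0,1/9]$ with $e^{-1/(64\theta^2)}\le1/(4\Gamma)$. Then define, in order,

$$s_0=s\Big(\frac1{\sqrt8},\frac1{4\Gamma}\Big),\qquad L=\Big(\frac{8\beta}{s_0}\Big)^2,\qquad\rho=\frac15\min\{\Gamma^{-1-L},2^{-12}\},$$

$$\eta=\min\Big\{\frac1{16},\ \frac{s_0}4,\ s\Big(\frac\theta{2\beta},\frac{\rho}{2^{12}K}\Big)\Big\}.$$

These numbers depend only on $\beta$ and $\gamma$.

*Step 1: the columns near $W$.* Let $M=\pi_{W^\perp}A$, so that $\|Mx\|=\operatorname{dist}(Ax,W)$, and let

$$U=\{i:\|Me_i\|\le\theta\}.$$

Suppose that $U'\subseteq U$ has size $u\le n+k$. The kernel of $\pi_WA$ in $\mathbb R^{U'}$ has dimension at least $u-n$, and $\|Mx\|\ge\|x\|$ on it. Thus $u-n\le\|M_{U'}\|_F^2\le\theta^2u$, which gives $u\le n/(1-\theta^2)<5k/4$. Since $n+k\ge2k$, it follows that $|U|<5k/4$.

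Split $\mathbb R^U=E_0\oplus E_1$ along the right singular vectors of $M_U$, with $E_0$ corresponding to singular values at most $1/2$. The map $\pi_WA$ is injective on $E_0$, so we can write

$$\dim E_0=n-d,\qquad\dim E_1=g,\qquad|U|=n-d+g$$

with $d,g\ge0$. From $g/4\le\|M_U\|_F^2\le\theta^2|U|$ we get $g\le k/16$.

Let $W_0=\pi_WAE_0$, and let $W_1$ be its orthogonal complement in $W$. Then $\dim W_1\le d$. Put $A'=\pi_{W_0^\perp}A=M+\pi_{W_1}A$. We claim that

$$\|A'y\|\ge\tfrac12\|y\|\quad\text{if }y\text{ is supported outside }U\text{ and }|U|+|\operatorname{supp}y|\le n+k. \tag{6}$$

To see this, choose $x\in E_0$ with $\pi_WAx=\pi_{W_0}Ay$. Then $A(y-x)=A'y-Mx$, so $\|y-x\|\le\|A'y\|+\frac12\|x\|$. As $x$ and $y$ have disjoint supports, both have norm at most $\|y-x\|$, and (6) follows.

*Step 2: the other columns.* For $0\le r\le k$ define

$$F_r(v)=\sum_{Y\cap U=\emptyset,\ |Y|=r}\mathbb P(\|M\xi_Y+v\|\le\eta),\qquad\Phi_r=\sum_{R\subseteq U,\ |R|=k-r}\mathbb E\,F_r(M\xi_R).$$

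Then $\Phi(W)=\sum_r\Phi_r$. We claim that

$$F_r(v)\le2^d\rho^r,\qquad\text{and }F_r(v)=0\text{ unless }\|v\|\le2\beta\sqrt r+\eta. \tag{7}$$

The second assertion and the case $r=0$ are clear. For $r\ge1$ we have $\|M_Y\|\le\beta$ and $\|M_Y\|_F^2\ge\theta^2r$. By Lemma 2 applied to $M_Y/\beta$, each term of $F_r(v)$ is at most $(\rho/(2^{12}K))^r$. It remains to count the nonzero terms. Each comes from a flat $y$ with support $Y$ and $\|My+v\|\le\eta$.

- If $r\le k/4$, apply Lemma 1 with $t=\lfloor k/4\rfloor\ge k/8$ to the columns of $2A'$ outside $U$ and the subspace $W_1+\mathbb Rv$. The required lower bound is (6). Also $\operatorname{dist}(2A'y,W_1+\mathbb Rv)\le2\eta\le1/8$ and $d+1+r\le4k\le32t$. There are at most $K^r2^{d+1}$ nonzero terms.
- If $r>k/4$, apply Lemma 1 with $t=k$ to $A$ and $W+\mathbb Rv$. There are at most $K^r2^{n+1}\le(2^{12}K)^r$ nonzero terms.

This proves (7). Since $|U|+d\le3k$, we obtain

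$$\Phi_r\le2^{|U|+d}\rho^r\le(2^{12}\rho)^r\le5^{-r}\qquad(r>k/4). \tag{8}$$

*Step 3: the terms with $r\le k/4$.* We may assume $|U|\ge k-r$, as otherwise $\Phi_r=0$. We use three elementary inequalities:

- $\binom n{j-1}\le\Gamma\binom nj$ for $1\le j\le k$;
- $\binom{N+1}j\le\Gamma\binom Nj$ for $N\ge n$ and $j\le k$;
- $\binom{N-1}j\le\frac13\binom Nj$ for $1\le N\le9k/8$ and $j\ge3k/4$.

Since $n+g\le9k/8$, they give $\binom{|U|}{k-r}\le3^{-d}\Gamma^{r+g}\binom nk$. Let $R$ be a uniformly random $(k-r)$-subset of $U$, and put $q_r=\mathbb P(\|M\xi_R\|\le2\beta\sqrt r+\eta)$. By (7),

$$\Phi_r\le\binom nk\Big(\frac23\Big)^d(\Gamma\rho)^r\,\Gamma^gq_r. \tag{9}$$

We claim that

$$\Gamma^gq_r\le\tfrac12\qquad\text{if }g\ge\max\{1,Lr\}. \tag{10}$$

Let $\Pi=\pi_{E_1}$, so that $\|\Pi x\|\le2\|Mx\|$ on $\mathbb R^U$. The numbers $\|\Pi e_i\|^2$, $i\in U$, lie in $[0,4\theta^2]$ and sum to $g$. Their sum over $R$ is $\|\Pi_R\|_F^2$, and its mean is at least $g/2$.

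For a sum $X$ of independent variables in $[0,b]$, the Chernoff bound says that $\mathbb P(X\le\frac12\mathbb EX)\le e^{-\mathbb EX/(8b)}$. It also holds for sampling without replacement [10, Theorem 4]. Hence

$$\mathbb P\big(\|\Pi_R\|_F^2<g/4\big)\le e^{-g/(64\theta^2)}\le(4\Gamma)^{-g}.$$

The event defining $q_r$ implies $\|\Pi\xi_R\|\le4\beta\sqrt r+2\eta\le s_0\sqrt g$. For a fixed $R$ with $\|\Pi_R\|_F^2\ge g/4$, this has probability at most $(4\Gamma)^{-g}$ by Lemma 2. Thus $q_r\le2(4\Gamma)^{-g}$, proving (10).

*Step 4: the case $d+g\ge1$.* By (9) and (10), $\Phi_0\le\frac23\binom nk$. For $1\le r\le k/4$, either $g<Lr$ or (10) applies, and in both cases $\Gamma^gq_r\le\Gamma^{Lr}$. So (9) gives $\Phi_r\le5^{-r}\binom nk$. Together with (8),

$$\Phi(W)\le\Big(\frac23+\frac14\Big)\binom nk<\binom nk.$$

*Step 5: the case $d=g=0$.* Now $|U|=n$ and $A'=M$. By (6), $\|My\|\ge1/2$ for every nonzero flat $k$-sparse $y$ supported outside $U$. Hence, for $1\le r\le k$, we have $F_r(v)=0$ unless $\|v\|\ge\frac12-\eta>\eta$.

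Put $u_r=\mathbb P(\|M\xi_R\|>\eta)$, where $R$ is a uniformly random $(k-r)$-subset of $U$. Extend $R$ at random to a $k$-subset $S$ of $U$. The two vectors $\xi_R\pm\xi_{S\setminus R}$ have the law of $\xi_S$, and their average is $\xi_R$. So $u_r\le2u_0$. Using (7) and $\binom n{k-r}\le\Gamma^r\binom nk$, we conclude that

$$\Phi(W)\le\binom nk\Big(1-u_0+2u_0\sum_{r\ge1}(\Gamma\rho)^r\Big)\le\binom nk\Big(1-\frac{u_0}2\Big).\qquad∎$$

## 4. Coloring Theorems

In this section and the next, assume the hypotheses of Theorem 1. Divide $A$, $B$ and $\varepsilon$ by $\sqrt{1-\delta}$. Then $\|Ax\|\ge\|x\|$ for $2k$-sparse $x$, and $\|A\|_{\rm restricted}\le\kappa$.

Let $\gamma=1/(16\kappa^2)$ and $n=k+\lfloor\gamma k\rfloor$, and note that $n<p$. Suppose that $x$ has $2k+j$ nonzero entries with $1\le j\le\gamma k$, and let $x'$ consist of the $j$ smallest in absolute value. Then $\|x'\|\le\sqrt\gamma\|x\|$, so

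$$\|Ax\|\ge\|x-x'\|-\kappa\|x'\|\ge(1-2\kappa\sqrt\gamma)\|x\|=\tfrac12\|x\|.$$

Also $\|Ax\|\le\sqrt3\,\kappa\|x\|$ for $3k$-sparse $x$. Thus Theorem 2 applies to $2A$ with $\beta=4\kappa$. With the resulting $\eta$, set

$$c(\kappa)=\min\{\eta/5,\ 1/1600\},\qquad\zeta=4\varepsilon\sqrt k.$$

Then $\zeta<\eta$, $\zeta\le1/400$ and $\varepsilon\le1/1600$.

Write $V_T=B\mathbb R^T$. Call a $k$-set $T$ a *color* of $a\in S_{p,k}$ if $\operatorname{dist}(Aa,V_T)\le\varepsilon\|a\|$. By (1) and homogeneity, every $k$-sparse vector has a color.

**Theorem 3** (Cubes Are Monochromatic). *For each $k$-set $S$ there is a $k$-set $\tau(S)$ such that*

$$\operatorname{dist}(Ax,V_{\tau(S)})\le\zeta\|x\|_\infty\qquad\text{for all }x\in\mathbb R^S. \tag{11}$$

*Proof.* For a flat vector $a$ with $k$ nonzero entries, let $N(a)$ count the $n$-sets $\Omega\subseteq[p]$ with $\operatorname{dist}(2Aa,V_\Omega)\le\eta$. A color $T$ of $a$ satisfies $\operatorname{dist}(2Aa,V_T)\le\zeta<\eta$. Every $\Omega\supseteq T$ is therefore counted, and $N(a)\ge\binom{p-k}{n-k}$. On the other hand, Theorem 2 for $2A$ gives

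$$\sum_{|S|=k}\mathbb EN(\xi_S)=\sum_{|\Omega|=n}\Phi(V_\Omega)\le\binom pn\binom nk=\binom pk\binom{p-k}{n-k}.$$

So $N(\xi_S)=\binom{p-k}{n-k}$ almost surely, for every $S$.

Fix $S$. For each $k$-set $T$, consider the relatively open set

$$O_T=\{a\in[1,2]^S:\operatorname{dist}(2Aa,V_T)<\eta\}.$$

These sets cover the cube $[1,2]^S$. If $T\ne T'$, then some $n$-set contains $T'$ but not $T$, because $n<p$. Hence $N>\binom{p-k}{n-k}$ on $O_T\cap O_{T'}$. This intersection is relatively open and has measure zero, so it is empty.

The cube is connected, so exactly one $O_T$ is nonempty. Call its index $\tau(S)$. It is the only possible color of a point $a$ in the cube, whence $\operatorname{dist}(Aa,V_{\tau(S)})\le\zeta/2$ throughout the cube. Every point of $[-1,1]^S$ is a difference of two points of the cube, and (11) follows. ∎

Since $\zeta<1$, the map $\pi_{V_{\tau(S)}}A$ is injective on $\mathbb R^S$. It is therefore an isomorphism onto $V_{\tau(S)}$, and the columns of $B$ indexed by $\tau(S)$ are independent.

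We will use the following consequence of lower-RIP. Suppose that $u,u'$ are $k$-sparse and $\omega\le1/400$. If some $y$ satisfies $\|Au-y\|\le\omega\|u\|$ and $\|Au'-y\|\le\omega\|u'\|$, then

$$\|u-u'\|\le\omega(\|u\|+\|u'\|)\le2.01\,\omega\|u\|. \tag{12}$$

The second inequality follows from the first and $\|u'\|\le\|u\|+\|u-u'\|$.

**Theorem 4** (Colors Come from a Permutation). *The map $\tau$ is induced by a permutation of $[p]$.*

*Proof.* Suppose that $\tau(S)=\tau(S')=T$ and $i\in S\setminus S'$. Choose $u'\in\mathbb R^{S'}$ with $\pi_{V_T}Au'=\pi_{V_T}Ae_i$. Then (11) and (12) give $1\le\|e_i-u'\|\le3\zeta$, which is false. So $\tau$ is injective, and hence bijective.

Fix $j$, and let $\mathcal S_j=\{S:j\in\tau(S)\}$. This family contains a fraction $k/p$ of all $k$-sets. For $S\in\mathcal S_j$, choose $u_S\in\mathbb R^S$ with $\pi_{V_{\tau(S)}}Au_S=Be_j$. These vectors are nonzero. Let $u$ be one of them, divided by its norm. By (12),

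$$\|u|_{S^c}\|\le3\zeta\qquad\text{for every }S\in\mathcal S_j. \tag{13}$$

Put $\mu=\sum_iu_i^4$. Averaging over all $k$-sets $S$ and using $p\ge2k$, we find

$$\frac kp(1-9\zeta^2)^2\le\mathbb E\|u|_S\|^4=\frac kp\Big(\mu+\frac{k-1}{p-1}(1-\mu)\Big)\le\frac kp\cdot\frac{1+\mu}2.$$

Thus $\max_iu_i^2\ge\mu>1/2$. By (13), the maximizing index $i(j)$ belongs to every $S\in\mathcal S_j$. Comparing cardinalities gives $\mathcal S_j=\{S:i(j)\in S\}$.

The families $\mathcal S_j$ are distinct, since $\tau$ is bijective and $k<p$. So $j\mapsto i(j)$ is a permutation, and $j\in\tau(S)$ exactly when $i(j)\in S$. ∎

Permute the columns of $B$, and the coordinates of $f$ correspondingly, so that $\tau(S)=S$ for every $S$. We next remove the factor $\sqrt k$ contained in $\zeta$. Define

$$\omega=\max\{\operatorname{dist}(Ax,V_S):|S|=k,\ x\in\mathbb R^S,\ \|x\|=1\}\le\zeta.$$

**Lemma 3** (No Loss in $k$). *We have $\omega\le1.01\,\varepsilon$.*

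*Proof.* First let $T$ be a $k$-set, and let $y$ be $k$-sparse and supported outside $T$. Choose $z\in\mathbb R^T$ with $\pi_{V_T}Az=\pi_{V_T}Ay$. Then $\|y-z\|\le\operatorname{dist}(Ay,V_T)+\omega\|z\|$. Since $y$ and $z$ have disjoint supports,

$$\operatorname{dist}(Ay,V_T)\ge\tfrac12\|y\|. \tag{14}$$

Now let $S$ and $x$ attain $\omega$. Choose $w\in\{\pm1\}^S$ with $w_ix_i\ge0$ for all $i\in S$, and put $\lambda=3(\omega+\varepsilon)$. Let $a$ be either $\lambda w$ or $x+\lambda w$. All entries of $a$ on $S$ have absolute value at least $\lambda$. If $T\ne S$ is a $k$-set, apply (14) to $a|_{T^c}$, the definition of $\omega$ to $x|_T$, and (11) to $w|_T$. This gives

$$\operatorname{dist}(Aa,V_T)\ge\frac\lambda2-\omega-\zeta\lambda>\varepsilon+\frac{\zeta\lambda}4\ge\varepsilon\|a\|.$$

So both vectors have color $S$. Subtracting them yields

$$\omega\le\varepsilon\|x+\lambda w\|+\varepsilon\|\lambda w\|\le\varepsilon+\tfrac32\zeta(\omega+\varepsilon).$$

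The lemma follows from $\zeta\le1/400$. ∎

## 5. Dictionaries and Codes

*Proof of Theorem 1.* For each $k$-set $S$, define an invertible map $X_S$ on $\mathbb R^S$ by $\pi_{V_S}AX_Sb=Bb$. Then

$$\|AX_Sb-Bb\|\le\omega\|X_Sb\|\qquad(b\in\mathbb R^S). \tag{15}$$

We show that one rescaling of the columns of $B$ makes every $X_S$ close to the identity.

Let $\emptyset\ne R\subseteq S$. Since $p\ge2k$, there is a $k$-set $S'$ with $S\cap S'=R$. For $b\in\mathbb R^R$, apply (12) to $X_Sb$ and $X_{S'}b$. The second vector vanishes on $S\setminus R$, so

$$\|(X_Sb)|_{S\setminus R}\|\le2.01\,\omega\|X_Sb\|\qquad(b\in\mathbb R^R). \tag{16}$$

*The diagonal.* For $j\in S$, let $x_{S,j}$ be the $j$th entry of $X_Se_j$. Taking $R=\{j\}$ in (16) gives $0<\|X_Se_j\|\le1.01|x_{S,j}|$. By (12), any two $k$-sets $S,S'$ containing $j$ satisfy

$$|x_{S,j}-x_{S',j}|\le1.01\,\omega\,(|x_{S,j}|+|x_{S',j}|).$$

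For fixed $j$, these numbers thus have a common sign. Rescale column $j$ of $B$ so that the largest and smallest of them have mean $1$, and rescale coordinate $j$ of $f$ inversely. This changes neither $Bf$ nor the spaces $V_S$, and now $|x_{S,j}-1|\le1.01\,\omega$ for all $S\ni j$. From here on, $B$ and $f$ stand for $BPD$ and $D^{-1}P^Tf$.

*The off-diagonal entries.* We use the averaging argument behind distance estimates for diagonal operator algebras (see [14]). For $R\subseteq S$, keep the two blocks of $X_S$ indexed by $R\times(S\setminus R)$ and $(S\setminus R)\times R$, and set all other entries to zero. By (16), the resulting matrix has norm at most $2.01\,\omega\|X_S\|$. Its average over all $R\subseteq S$ is half the off-diagonal part of $X_S$. Therefore

$$\|X_S-I\|\le1.01\,\omega+4.02\,\omega\,(1+\|X_S-I\|).$$

Lemma 3 and $\varepsilon\le1/1600$ now give

$$\|X_S-I\|\le5.2\,\varepsilon<0.01. \tag{17}$$

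*The dictionary.* For a unit vector $b\in\mathbb R^S$, (15) and (17) give

$$\|Ab-Bb\|\le\kappa\|b-X_Sb\|+\omega\|X_Sb\|\le5.2\,\kappa\varepsilon+1.03\,\varepsilon\le7\kappa\varepsilon.$$

*The codes.* Let $a\in S_{p,k}$ with $\|a\|\le1$. Put $b=f(a)$, choose a $k$-set $T$ containing its support, and let $u=X_Tb$. By lower-RIP, (1) and (15),

$$\|a-u\|\le\|Aa-Au\|\le\varepsilon+\omega\|u\|.$$

Thus $\|u\|\le1.01$ and $\|a-u\|\le2.03\,\varepsilon$. By (17), $\|b\|\le1.03$ and $\|u-b\|\le5.4\,\varepsilon$. So $\|a-b\|\le8\varepsilon$.

Undoing the normalization gives (3) and (4). If the original $A$ and $B$ have unit columns, then applying (3) to $e_i$ gives $\big|1-|D_{ii}|\big|\le7\kappa\varepsilon$, and we take $J_{ii}=\operatorname{sign}D_{ii}$. ∎

## 6. Counterexamples

In all three examples $A=I_p$ with $p\ge2k$, so $\delta$ can be arbitrarily small.

**Example 1** (The Coordinates). Let $B=tI$. Put $f(0)=\varepsilon e_1/t$, and $f(a)=a/t$ for $a\ne0$. Then (1) holds, but (2) fails at $a=0$ for small $t>0$. This is why (4) applies $D^{-1}P^T$ to $f(a)$.

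**Example 2** (The Threshold). Let $k\ge2$ and

$$B=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\oplus I_{p-2}.$$

For $a\in S_{p,k}$, the vector $B^{-1}a$ has at most $k+1$ nonzero entries. Define $f(a)$ to be $B^{-1}a$, with an entry of smallest nonzero absolute value deleted if there are $k+1$. Then (1) holds with $\varepsilon=1/\sqrt{k+1}$.

Every multiple of a column of $B$ is at distance at least $1/\sqrt2$ from $e_1$. Hence $\|A-BPD\|_{\rm restricted}\ge1/\sqrt2$ for all $P$ and $D$. Moreover, $D^{-1}P^Tf(e_1)$ and $D^{-1}P^Tf(e_2)$ agree entrywise in absolute value, so the code error is at least $1/2$ at $e_1$ or at $e_2$. Since $\varepsilon\to0$ as $k\to\infty$, the order $1/\sqrt k$ in Theorem 1 cannot be improved, even if the constants in (3) and (4) are enlarged.

**Example 3** (The Constant). Let $k\ge3$ and $B=I+tE$, where $t>0$ is small and

$$E=\frac1{\sqrt2}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}\oplus0.$$

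The example is modelled on the distance constant $\lambda=\sqrt{3/2}$ of the $3\times3$ diagonal algebra [6]. We have $\|E\|=\lambda$, and there are orthonormal vectors $a_1,a_2\in\mathbb R^{\{1,2,3\}}$ with $Ea_1=\lambda a_2$ and $Ea_2=-\lambda a_1$. Define

$$f(a_1)=a_1-t(1+\lambda)a_2,\qquad f(a_2)=a_2+t(1+\lambda)a_1,$$

and $f(a)=a-t(Ea)|_{\operatorname{supp}a}$ for all other $a\in S_{p,k}$.

For any $S$, the nonzero entries of the block of $E$ indexed by $S^c\times S$ lie in one row or one column. That block therefore has norm at most $1$. Expanding $Bf(a)-a$ shows that (1) holds with $\varepsilon=t+3t^2$.

Suppose that $G=D^{-1}P^T$ satisfies $\|Gf(a)-a\|\le C\varepsilon<1$ for all $k$-sparse unit vectors $a$. Since $f(e_i)=e_i$, the matrix $G$ is diagonal and $\|G-I\|\le C\varepsilon$. As $G$ is symmetric,

$$\begin{aligned}2C\varepsilon&\ge\langle Gf(a_2)-a_2,a_1\rangle-\langle Gf(a_1)-a_1,a_2\rangle\\&=t(1+\lambda)\big(\langle Ga_1,a_1\rangle+\langle Ga_2,a_2\rangle\big)\ge2t(1+\lambda)(1-C\varepsilon).\end{aligned}$$

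Letting $t\to0$ gives $C\ge1+\lambda$. So the best absolute constant in (4) lies between $1+\sqrt{3/2}>2.22$ and $8$. In particular, the conjectured constant $2$ fails even for arbitrarily small noise.
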